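# Least Favourable Noise for Change-points in Sparse and Dense Functional Data, with Exact Constants for Independent Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately mean changes can be found among $T$ curves, each observed at $n$ random points, when the changes are of order $T$ apart and the correlation within a curve is unrestricted. For every jump function $g$ we construct a bounded noise under which a curve is no more informative than a single measurement. This identifies $\nu(g)^2=\mathbb E\max_{i\le n}g^2(x_i)$ as the size of the jump. Suppose that the curves are independent with Hölder means and known variance $\sigma^2$, that the jump vanishes, and that $\nu(g)$ is of larger order than the sup-norm estimation rate. Then the minimax truncated mean squared localisation error is asymptotically $16\zeta(3)\sigma^4\nu(g)^{-4}$, as the moment bound on the noise and the truncation level grow. The estimator attaining it does not know $g$, and under temporal dependence its rate loses at most a factor $\log(en)$. For independent curves, uniform design and Hölder exponent at most one, we also find the exact signal-to-noise threshold for consistency, for every $n$ and all large moment bounds.

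## 1 Introduction

Curves and surfaces recorded over time, such as price curves or temperature fields, are usually seen at finitely many locations. How accuracy depends on the number of locations is a central question of functional data analysis (e.g. Cai and Yuan, 2011).

We consider this question for change-points, in the model of Madrid Padilla, Wang, Zhao and Yu (2022), hereafter MWZY:
$$y_{t,i}=f_t(x_{t,i})+\xi_t(x_{t,i})+\delta_{t,i},\qquad t=1,\dots,T,\quad i=1,\dots,n.\tag{1}$$
Here $x_{t,i}\in[0,1]^d$ are random locations, $f_t$ are $r$-Hölder mean functions, $\xi_t$ is functional noise and $\delta_{t,i}$ is measurement error. There are times $0=\eta_0<\dots<\eta_{K+1}=T$ such that $f_t\ne f_{t+1}$ exactly when $t\in\{\eta_1,\dots,\eta_K\}$. Write $g_k=f_{\eta_k+1}-f_{\eta_k}$ and $\kappa_k=\|g_k\|_\infty$.

Earlier methods treat fully observed curves (e.g. Berkes et al., 2009). MWZY allow any $n\ge1$. For their functional seeded binary segmentation (FSBS) they give the localisation bound
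$$\kappa_k^{-2}\big(1+T^{d/(2r+d)}n^{-2r/(2r+d)}\big),\tag{2}$$
up to logarithms. (We take the sign of the last exponent from their proof.) Cai and Hu (2024) give tests and localisation rates based on $L_2$ and $L_\infty$ statistics, and Xue et al. (2024) treat covariance changes. For changes in a density, O. H. Madrid Padilla et al. (2019) prove a lower bound of order $\kappa^{-2-d}$ in the Lipschitz case, and Madrid Padilla et al. (2023) attain $\kappa^{-2-d/r}$ for $L_2$ jumps.

Three questions about model (1) are left open by this work. Which feature of a jump determines how well it can be localised? Which noise is the hardest? What are the best constants? Our contributions are as follows. All of them assume spacing of order $T$.

- For every $g$ we construct a bounded noise under which a curve can be simulated from one scalar measurement, whatever its sampling points (Proposition 1). This gives a lower bound for each individual jump in terms of $\nu(g)$ (Theorem 1).
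- We give an estimator which, after a pilot step, keeps one observation per curve. When $\nu(g)$ is of larger order than the sup-norm estimation rate, it matches the lower bound within $\log(en)$ under temporal dependence. For independent curves of known constant variance and vanishing jumps, it also matches the constant (Theorem 2).
- For independent curves and jumps above the sup-norm estimation rate, we deduce that the optimal form of (2) is $\kappa^{-2}(1+n^{-1}\kappa^{-d/r})$. We obtain its exact constant for $r\le1$ and uniform design (Corollary 1).
- For independent curves of known constant variance, $r\le1$ and uniform design, we find the exact threshold for consistency throughout the transition from sparse to dense sampling (Theorem 3).

Several ingredients have precedents. For a fixed vector of estimates with unknown correlations, Cocci and Plagborg-Møller (2021) show that the best worst-case weighting selects coordinates. Their worst correlation matrix is tailored to that vector. Our noise must be fixed before the sampling points are drawn, and must be bounded. Its nested form resembles a degraded broadcast channel (Cover, 1972). The limit experiment is that of Ibragimov and Has'minskii (1981), and its risk was computed by Rubin and Song (1995). The cones and truncated likelihood ratios in Theorem 3 follow the exact sup-norm theory for independent errors (Korostelev, 1993; Lepski and Tsybakov, 2000; Dümbgen and Spokoiny, 2001).

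**Notation and definition.** The class $\mathcal H^r(L)$ consists of functions on $[0,1]^d$ that differ from their Taylor polynomial of degree $\lceil r\rceil-1$ at any $x_0$ by at most $L|x-x_0|^r$. Limits are as $T\to\infty$ along arbitrary sequences of models, with the constants in the assumptions fixed. In particular, $n$ may depend on $T$. Positive constants $c,C$ do not depend on $n$ or $T$. Put $\mathcal L_B(x)=\min(x^2,B)$ and
$$\rho_T=\Big(\frac{\log T}{T}\Big)^{1/2}+\Big(\frac{\log T}{nT}\Big)^{r/(2r+d)}.$$
For a two-sided standard Brownian motion $W$, let
$$\mathsf L(v)=e^{W(v)-|v|/2},\qquad \Pi=\frac{\int v\,\mathsf L(v)\,dv}{\int \mathsf L(v)\,dv}.$$
Rubin and Song (1995) proved that $\mathbb E\Pi^2=16\zeta(3)\approx19.23$.

## 2 Nested noise and one-point localisation

### 2.1 Problem formulation

**Assumption 1.** The data follow (1).

**a.** (Design) The $x_{t,i}$ are i.i.d., independent of the noise, with a density $u$ satisfying $0<c_u\le u\le C_u$.

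**b.** (Means) We have $f_t\in\mathcal H^r(L)$ and $\|f_t\|_\infty\le C_f$. All spacings $\eta_k-\eta_{k-1}$ are at least $\Delta=\lfloor\tau T\rfloor$, for a fixed $\tau\in(0,1/3]$.

**c.** (Noise) The noise is centred and jointly measurable, and $(\xi_t,\delta_t)=G(\dots,\epsilon_{t-1},\epsilon_t)$ for i.i.d. $\epsilon_t$. Let a prime indicate that $\epsilon_0$ is replaced by an independent copy, and put
$$\vartheta_t=(\mathbb E\|\xi_t-\xi_t'\|_\infty^2)^{1/2}+n^{-1}\sum_i(\mathbb E|\delta_{t,i}-\delta_{t,i}'|^2)^{1/2}.$$
Then $\mathbb E\|\xi_t\|_\infty^3\le A^3$, $\mathbb E|\delta_{t,i}|^3\le A^3$ and $\sum_{t\ge1}\vartheta_t\le A$.

This is the setting of MWZY, with a weaker dependence condition and no smoothness of $u$. We have made explicit the centring, bounded means and independent design that their proofs use, and we take the innovations of the two noises to be jointly i.i.d. As in their paper, $\xi_t$ need not be continuous.

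Statements about exact constants need one more condition, which leaves the correlation within a curve free.

**Assumption 2.** The pairs $(\xi_t,\delta_t)$ are independent over $t$, and $\operatorname{Var}\{\xi_t(x)+\delta_{t,i}\}=\sigma^2>0$ for all $x$ and $i$.

### 2.2 The least favourable noise

**Definition 1** (Effective jump size). Let $\nu(g)=\{\mathbb E\max_{i\le n}g^2(x_{1,i})\}^{1/2}$.

This is the $L_2(u)$ norm when $n=1$. For continuous $g$ it increases to $\|g\|_\infty$ as $n\to\infty$.

To see why it appears, take $\xi(x)=\sigma W(g^2(x))/g(x)$, which has variance $\sigma^2$ wherever $g\ne0$. A curve with mean $\theta g$ then satisfies
$$g(x_i)y_i=\theta g^2(x_i)+\sigma W(g^2(x_i)).$$
These are readings of a Brownian motion with drift $\theta$, so the last reading is sufficient. The information in the curve is therefore $\max_ig^2(x_i)/\sigma^2$, for every set of sampling points. However, this noise is unbounded near the zeros of $g$ and violates Assumption 1c. The following version is bounded.

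**Definition 2** (Nested noise). Fix $\alpha\in(0,1]$. Choose $b>1$ and an integer $a\ge3$ with $b^2(2a^2+a)/(2a^2+a-3)\le1+\alpha$. Let $Z_j$, $j\in\mathbb Z$, be i.i.d. with density proportional to $(1-z^2)_+^a$, and let $\chi$ be an independent symmetric sign. Put
$$S_l=s_0\sum_{j\ge l}b^{-j}Z_j,\qquad s_0^2=\sigma^2(1-b^{-2})/\operatorname{Var}(Z_0).$$
Let $g$ be bounded and measurable. Where $g(x)\neq0$, set $l(x)=\lceil\log_b|g(x)|\rceil$ and
$$\xi^g(x)=g(x)S_{l(x)}+\sigma\{1-g^2(x)b^{-2l(x)}\}^{1/2}\chi .$$
Elsewhere set $\xi^g(x)=\sigma\chi$. Let $p$ be the density of $S_0$ and $I$ its Fisher information for location.

**Proposition 1.**

**a.** The process $\xi^g$ has mean zero and variance $\sigma^2$ at every point. Moreover $\|\xi^g\|_\infty\le A_\alpha$, where $A_\alpha$ depends only on $\alpha$ and $\sigma$.

**b.** We have $1\le\sigma^2I\le b^2\sigma^2I\le1+\alpha$.

**c.** For any points $x_1,\dots,x_n$, let $H$ be $\max_i|g(x_i)|$ rounded up to a power of $b$, with $H=0$ if the maximum is zero. The vector $\{\theta g(x_i)+\xi^g(x_i)\}_{i\le n}$ can be simulated, without knowing $\theta\in\mathbb R$, from the single variable $\theta H+U$, where $U$ has density $p$.

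### 2.3 One-point change-point localisation

Proposition 1 suggests keeping, on each curve, only the observation at which the jump is largest. We learn the jump from a vanishing fraction of the curves.

Let $m$ be a slowly growing integer, and call curve $t$ a *pilot* curve if $m$ divides $t$. Put
$$\lambda=m\rho_T,\qquad\varrho=\sqrt m\,\rho_T,\qquad\ell=\lfloor\Delta/10\rfloor.$$
Divide time into blocks $\mathcal B_j=((j-1)\ell,j\ell]$, $j\le T/\ell$, and divide the domain into cubes of side $1/\lceil\varrho^{-1/r}\rceil$.

To define $\hat f_j$, take the pilot curves in $\mathcal B_j$ and clip their responses to $[-1/\varrho,1/\varrho]$. On each cube, fit a polynomial of degree $\lceil r\rceil-1$ by least squares, using zero if the fit is not unique.

**Algorithm 1** (One-point localisation). INPUT: the data and $r,\Delta,\sigma,m$.

1. Flag $j$ if $\|\hat f_{j+1}-\hat f_{j-1}\|_\infty>\lambda$. Let $\hat K$ be the number of maximal runs of flagged indices. Apply the remaining steps to the first index $j$ of each run.
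2. Put $\hat g=\hat f_{j+3}-\hat f_{j-2}$, $\hat c=(\hat f_{j+3}+\hat f_{j-2})/2$ and $w=\hat g\,\mathbf 1\{|\hat g|>\lambda\}$. Let $\mathcal W=\mathcal B_{j-1}\cup\dots\cup\mathcal B_{j+2}$.
3. For each non-pilot $t\in\mathcal W$, choose $i$ maximising $|w(x_{t,i})|$, breaking ties uniformly at random. Set $V_t=w(x_{t,i})\{y_{t,i}-\hat c(x_{t,i})\}$. For pilot $t$, set $V_t=0$.
4. With $X(s)=\sigma^{-2}\sum_{t\in\mathcal W,\,t>s}V_t$, set $\hat\eta=\sum_{s\in\mathcal W}se^{X(s)}\big/\sum_{s\in\mathcal W}e^{X(s)}$.

OUTPUT: $\hat\eta_1,\dots,\hat\eta_{\hat K}$.

## 3 Main Results

### 3.1 Assumptions and theory

The lower bound applies to every jump, and to estimators that know everything except the time of the change.

**Theorem 1.** Fix $\alpha\in(0,1]$ and let the design satisfy Assumption 1a. Let $f,g$ be bounded and measurable, with $\nu(g)>0$. Let $\mathbb P_\eta$ be the law of (1) when $f_t=f+g\mathbf 1\{t>\eta\}$, $\delta_{t,i}=0$, and the $\xi_t$ are independent copies of $\xi^g$. The maxima below are over integers $\eta\in[T/3,2T/3]$.

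**a.** For every positive integer $D\le\min\{\sigma^2/(2\nu(g)^2),\,T/3-1\}$,
$$\inf_{\hat\eta}\max_\eta\mathbb P_\eta(|\hat\eta-\eta|\ge D/2)\ge1/4.$$

**b.** If $\|g\|_\infty\to0$ and $T\nu(g)^2\to\infty$, then
$$\lim_{B\to\infty}\liminf_{T\to\infty}\inf_{\hat\eta}\max_\eta\mathbb E_\eta\mathcal L_B\Big(\frac{\nu(g)^2(\hat\eta-\eta)}{\sigma^2}\Big)\ge\frac{16\zeta(3)}{(1+\alpha)^2}.$$

The upper bound uses a signal condition that is implied by the one in MWZY.

**Assumption 3** (Signal-to-noise ratio). The integer $m$ diverges, arbitrarily slowly, and $m^2\rho_T\le\min(1,\kappa_1,\dots,\kappa_K)$.

We count the localisation error as infinite when $\hat K\ne K$.

**Theorem 2.** Under Assumptions 1 and 3, Algorithm 1 with any fixed input $\sigma>0$ satisfies $\mathbb P(\hat K=K)\to1$. Put $\nu_k=\nu(g_k\mathbf 1\{|g_k|\ge2\lambda\})$.

**a.** We have $|\hat\eta_k-\eta_k|=O_p\{\log(en)\,\nu_k^{-2}\}$. If the curves are independent, then $|\hat\eta_k-\eta_k|=O_p(\nu_k^{-2})$.

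**b.** If Assumption 2 holds with the input $\sigma$, and $\kappa_k\to0$, then for every $B$,
$$\limsup_{T\to\infty}\mathbb E\mathcal L_B\{\nu_k^2(\hat\eta_k-\eta_k)/\sigma^2\}\le16\zeta(3).$$

**c.** If $\nu(g_k)/\lambda\to\infty$, then $\nu_k/\nu(g_k)\to1$. If the conditions of **b** also hold, then $\nu(g_k)^2(\hat\eta_k-\eta_k)/\sigma^2$ converges in distribution to $\Pi$.

We next take the worst case over jumps of a given height. Let $\mathcal P_A(\kappa)$ be the set of laws satisfying Assumptions 1 and 2 with $u\equiv1$ and all $\kappa_k\ge\kappa$. For $r\le1$, the smallest jump of height $\kappa$ at a point $z$ is the cone $(\kappa-2L|x-z|^r)_+$. If $\kappa$ is small and $z$ is the centre of a $j$-dimensional face of $[0,1]^d$, this cone has squared effective size
$$\Phi_j(\kappa)=\kappa^2\int_0^12s\Big[1-\Big\{1-2^{j-d}\omega_d\Big(\frac{\kappa(1-s)}{2L}\Big)^{d/r}\Big\}^n\Big]ds,\qquad0\le j\le d,\tag{3}$$
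where $\omega_d$ is the volume of the unit ball.

**Corollary 1.** Let $\kappa\to0$ and $\kappa/\rho_T\to\infty$.

**a.** Let $r>0$ and $R=\kappa^{-2}(1+n^{-1}\kappa^{-d/r})$. Error $O_p(R)$ is attainable uniformly over $\mathcal P_A(\kappa)$. For $A\ge A_1$ and large $T$, every estimator errs by at least $cR$ with probability at least $1/4$ under some law in this class.

**b.** If $r\le1$, then
$$\lim_{A\to\infty}\lim_{T\to\infty}\ \inf\ \sup_{\mathcal P_A(\kappa)}\ \max_k\ \mathbb E\mathcal L_A\Big(\frac{\Phi_0(\kappa)(\hat\eta_k-\eta_k)}{\sigma^2}\Big)=16\zeta(3).$$
The infimum is over all estimators, and the inner limit may be read as either $\liminf$ or $\limsup$.

The last result gives the exact point at which consistency becomes possible.

**Theorem 3.** Let $r\le1$, $\kappa\to0$ and
$$\Gamma=\min_{1\le j\le d}\frac{r\,\Delta\,\Phi_j(\kappa)}{4j\,\sigma^2\log(1/\kappa)}.$$

**a.** If $\limsup\Gamma<1$, then for all sufficiently large $A$,
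$$\liminf_{T\to\infty}\inf_{\hat K}\sup_{\mathcal P_A(\kappa)}\mathbb P(\hat K\ne K)\ge1/2.$$

**b.** If $\liminf\Gamma>1$, then for every $A$ there is an estimator, depending on the parameters of the class, with $\mathbb P(\hat K=K)\to1$ and $\max_k|\hat\eta_k-\eta_k|=o_p(T)$ uniformly over $\mathcal P_A(\kappa)$.

### 3.2 Discussions on the optimal rates and constants

**Comparison with FSBS.** The bound (2) equals $\kappa_k^{-2}(1+n^{-1}\kappa_\circ^{-d/r})$ with $\kappa_\circ=(nT)^{-r/(2r+d)}$. It thus treats every jump as if it were as narrow as a barely detectable one. Corollary 1 replaces $\kappa_\circ$ by the actual height and shows that no further gain is possible. By Theorem 2, a fixed jump among independent curves is localised with error $O_p(1)$ for every $n$. For such jumps, the transition at $n\asymp T^{d/(2r)}$ suggested by (2) does not occur.

**Phase transition.** A transition does occur in the threshold for consistency. If $n\ll(T/\log T)^{d/(2r)}$, solving $\Gamma=1$ gives
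$$\kappa^*\sim\Big\{\frac{2^d(2L)^{d/r}(d+r)\,\sigma^2\log(nT)}{r^2\omega_d\,n\Delta}\Big\}^{r/(2r+d)}.$$
If $n\gg(T/\log T)^{d/(2r)}$, it gives
$$\kappa^*\sim\sigma\Big(\frac{2d\log T}{r\Delta}\Big)^{1/2}.$$
Formula (3) covers all intermediate cases.

**The hardest location.** In the sparse regime $\Phi_j/j$ is asymptotically proportional to $2^j/j$, which is smallest at $j=1,2$. In the dense regime it is smallest at $j=d$. For $d\ge3$, the hardest changes therefore move from the edges and two-dimensional faces to the interior as sampling becomes denser.

**The logarithm in the dense regime.** For a scalar series with spacing of order $T$, the condition $\kappa\sqrt T\to\infty$ suffices for consistency. Theorem 3 shows that curves need an additional $\sqrt{\log T}$, however large $n$ is and even with bounded noise. This factor is the cost of searching the domain.

**Meaning of the worst case.** Our results are minimax over the correlation within a curve. If the noise is known to consist of independent measurement errors alone, using all $n$ points is better.

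## 4 Examples

**A linear jump.** Let $d=1$, $u\equiv1$ and $g(x)=\kappa x$, with $\rho_T\ll\kappa\ll1$. Then $\nu(g)^2=\kappa^2n/(n+2)$. Under Assumption 2, the optimal error is asymptotically distributed as $(1+2/n)\sigma^2\kappa^{-2}\Pi$. Two points per curve come within a factor two of arbitrarily dense sampling.

**One point per curve.** Let $n=d=r=1$ and $\kappa=T^{-1/10}$. Then $\Phi_0(\kappa)=\kappa^3/(6L)$, so the minimax error scale is $6L\sigma^2T^{3/10}$. The bound (2) is of order $T^{8/15}$.

## 5 Conclusion

When the correlation within curves is unrestricted, the difficulty of localising a jump is set by its expected squared maximum over the sampling points. One bounded noise construction gives both the exact localisation constant and, for $r\le1$, the exact consistency threshold for independent curves. We have not determined whether the factor $\log(en)$ is needed under temporal dependence, the constants over Hölder classes with $r>1$, or the localisation constant when $\kappa$ is a bounded multiple of $\kappa^*$.

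# Appendices

Lemmas 1–4, used in the proofs, are stated and proved in Appendices D and E.

## A Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* **a.** Each $b^lS_l$ has the law of $S_0$. It is centred, has variance $\sigma^2$ and is bounded by $s_0/(1-b^{-1})$. Since $|g(x)|\le b^{l(x)}$, the claims follow.

**b.** Beta integrals give $\operatorname{Var}(Z_0)=1/(2a+3)$ and $I(Z_0)=a(2a+1)/(a-1)$. We have $S_0=s_0Z_0+S_1$ with independent summands, so $I<\infty$. Also $S_1$ has the law of $S_0/b$.

Stam's (1959) inequality states that $1/I(X+Y)\ge1/I(X)+1/I(Y)$ for independent $X,Y$ with finite information. Hence $1/I\ge s_0^2/I(Z_0)+1/(b^2I)$, that is,
$$\sigma^2I\le I(Z_0)\operatorname{Var}(Z_0)=\frac{2a^2+a}{2a^2+a-3}.$$
The bound $\sigma^2I\ge1$ is the Cramér–Rao inequality.

**c.** The case $H=0$ is trivial. Otherwise write $H=b^{l^*}$ and $U=HS_{l^*}$. If $g(x_i)\ne0$, then $l(x_i)\le l^*$ and
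$$\theta g(x_i)+g(x_i)S_{l(x_i)}=g(x_i)\Big\{\frac{\theta H+U}{H}+s_0\sum_{l(x_i)\le j<l^*}b^{-j}Z_j\Big\}.$$
The variables $\chi$ and $Z_j$, $j<l^*$, are independent of $U$ and have known laws. ∎

*Proof of Theorem 1.* By Proposition 1c, it suffices to treat randomised estimators that observe the design and the variables $\mathbf 1\{t>\eta\}H_t+U_t$. Here the $U_t$ are i.i.d. with density $p$, independent of the design. By Proposition 1b, the number $\iota=I\,\mathbb EH_1^2$ satisfies
$$\nu(g)^2/\sigma^2\le\iota\le(1+\alpha)\nu(g)^2/\sigma^2.$$

**Step 1.** Compare $\eta=\lceil T/3\rceil$ with $\eta+D$. By Lemma 3a and subadditivity, the squared Hellinger distance between the two laws is at most $D\iota/4\le1/4$. Their total variation distance is therefore at most $1/2$. The two-point bound gives part **a**.

**Step 2.** Fix $v>0$ and an integer $N$. Put $D=\lfloor v/\iota\rfloor$ and $t_j=\lfloor T/2\rfloor+jD$ for $|j|\le N$. Under the conditions of **b**, we have $D\to\infty$ and $D=o(T)$, so these times are eventually admissible.

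Under $\eta=t_j$, the likelihood ratio of $t_{j'}$ is a product over the independent blocks of length $D$ between them. By Lemma 3b, the logarithm of each factor converges in distribution to $\mathcal N(-v/2,v)$. The ratios thus converge jointly to $\{\mathsf L((j'-j)v)\}_{j'}$.

Give $j$ the uniform prior. Under $t_j$, the error of the posterior mean of $jv$ is a bounded continuous function of these ratios. It converges in distribution to
$$\Pi_{j,N}=\sum_{l=-N-j}^{N-j}lv\,\mathsf L(lv)\Big/\sum_{l=-N-j}^{N-j}\mathsf L(lv).$$
So the quadratic Bayes risk converges to $\mathcal R_{N,v}=(2N+1)^{-1}\sum_j\mathbb E\Pi_{j,N}^2$.

**Step 3.** Given $\hat\eta$, estimate $jv$ by $v(\hat\eta-t_0)/D$ clipped to $[-Nv,Nv]$. The squared error is at most $\min\{4N^2v^2,(v/D)^2(\hat\eta-t_j)^2\}$, and $v/D\sim\iota$. For $B\ge4N^2v^2$, the limit inferior in **b** is therefore at least $(1+\alpha)^{-2}\mathcal R_{N,v}$.

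Finally take $v=N^{-1/2}$ and let $N\to\infty$. Almost surely $\mathsf L$ is continuous and $\mathsf L(x)=O(e^{-|x|/4})$. Hence $\Pi_{\lfloor sN\rfloor,N}\to\Pi$ almost surely for each $s\in(-1,1)$. Fatou's lemma gives $\liminf\mathcal R_{N,v}\ge\mathbb E\Pi^2=16\zeta(3)$. ∎

## B Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\bar f_j$ be the average of $f_t$ over the pilot times in $\mathcal B_j$. Put $\gamma=m^{-1/4}$ and
$$\mathcal E=\{\max_j\|\hat f_j-\bar f_j\|_\infty\le\gamma\lambda\}.$$
There are $O(1)$ blocks and $\gamma\lambda/\varrho\to\infty$, so $\mathbb P(\mathcal E)\to1$ by Lemma 2. We work on $\mathcal E$, with $T$ large.

**Step 1.** Let $\eta_k\in\mathcal B_{j_k}$. The index $j_k$ is flagged because $\kappa_k-2\gamma\lambda>\lambda$. An index at distance at least two from every $j_k$ is not flagged. The $j_k$ are at least ten apart, so $\hat K=K$, and the $k$th run starts at $j_k-1$ or $j_k$.

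Fix $k$ and write $\eta=\eta_k$. The two blocks defining $\hat g$ lie in the segments on either side of $\eta$. The window $\mathcal W$ contains $[\eta-\ell,\eta+\ell]$ and no other change-point.

**Step 2.** Put $\hat\nu=\nu(w)$. Since $\|\hat g-g_k\|_\infty\le2\gamma\lambda$, we have
$$\hat\nu\ge(1-\gamma)\nu_k,\qquad\|w\|_\infty\le2\kappa_k.\tag{4}$$
Since $|w|>\lambda$ wherever $w\ne0$, we also have
$$|w(f_t-\hat c)\mp w^2/2|\le\gamma w^2,\qquad t\in\mathcal W,\tag{5}$$
with the upper sign for $t>\eta$ and the lower sign for $t\le\eta$.

Let $\pi$ be the law of the selected location given $w$, so that $\int w^2d\pi=\hat\nu^2$. By exchangeability, the selected index is uniform and independent of that location. Put $\mu_t=\int w(f_t-\hat c)\,d\pi$.

Any $|j|$ consecutive times include $(1-1/m)|j|+O(1)$ non-pilot times. Thus (5) gives, uniformly in $j$,
$$\sigma^2\{X(\eta+j)-X(\eta)\}=-\tfrac12\hat\nu^2\{(1+o(1))|j|+O(1)\}+N(j).\tag{6}$$
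Up to sign, $N(j)$ is the sum of $V_t-\mu_t$ over the non-pilot times between $\eta$ and $\eta+j$.

**Step 3.** Let $\mathfrak l=1$ for independent curves and $\mathfrak l=\log(en)$ otherwise. We claim that for every $J>0$,
$$\mathbb E\big\{\mathbf 1_{\mathcal E}\,\hat\nu^{-2}\max_{|j|\le J}N(j)^2\big\}\le C\mathfrak lJ.\tag{7}$$

For independent curves, condition on the pilot data. The summands are independent and centred, with variance at most $C\hat\nu^2$, and Doob's inequality applies.

In general, let $\mathcal G$ be generated by all the noise and the pilot design. Given $\mathcal G$, the non-pilot $V_t$ are independent, and
$$\mathbb E(V_t^2\mid\mathcal G)\le C\hat\nu^2\Big(1+\|\xi_t\|_\infty^2+n^{-1}\sum_i\delta_{t,i}^2\Big).$$
By Doob's inequality, the sums of $V_t-\mathbb E(V_t\mid\mathcal G)$ contribute at most $CJ$ to (7).

The remaining part is $\mathbb E(V_t\mid\mathcal G)-\mu_t=\int w\bar\xi_t\,d\pi$, where $\bar\xi_t=\xi_t+n^{-1}\sum_i\delta_{t,i}$. For every function $S$ and $q=2\log(en)$,
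$$\Big|\int wS\,d\pi\Big|\le\hat\nu\,\nu(S)\le\hat\nu\,n^{1/q}\|S\|_{L_q(u)}\le2\hat\nu\|S\|_{L_q(u)}.$$
This holds pathwise, so dependence between $w$ and the noise does no harm. Lemma 1, applied to the partial sums of $\bar\xi_t$, completes the proof of (7).

**Step 4.** Put $D=\mathfrak l/\nu_k^2$, which is bounded away from zero. If $D>\ell$, then $|\hat\eta-\eta|\le4\ell\le4D$, so assume $D\le\ell$. Define
$$\Xi=\max_j\frac{|N(j)|}{\hat\nu\sqrt{\mathfrak lD}\,(1+|j|/D)^{3/4}}.$$
Applying (7) with $J=2^iD$ gives $\mathbb E(\mathbf 1_{\mathcal E}\Xi^2)\le C\sum_{i\ge0}2^{-i/2}$. Also $\sqrt{\mathfrak lD}=\nu_kD\le2\hat\nu D$ by (4).

By (6), for every $\Xi_0$ there is therefore a $B_0$ such that, on $\{\Xi\le\Xi_0\}$,
$$X(\eta+j)-X(\eta+j')\le-\frac{\hat\nu^2|j|}{4\sigma^2}\le-\frac{|j|}{16\sigma^2D}\qquad(|j|\ge B_0D,\ |j'|\le D).$$
There are at least $D$ such indices $j'$. For $B\ge B_0$ it follows that
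$$\frac{\sum_{|j|\ge BD}(1+|j|/D)e^{X(\eta+j)}}{\sum_je^{X(\eta+j)}}\le\frac1D\sum_{|j|\ge BD}\Big(1+\frac{|j|}D\Big)e^{-|j|/(16\sigma^2D)}.\tag{8}$$
The right side is bounded and tends to zero as $B\to\infty$, uniformly in $D\ge c$. This proves **a**.

**Step 5.** Under the conditions of **b**, condition on any sequence of pilot samples in $\mathcal E$. By (4), $\hat\nu\to0$. By (4), Lemma 4 and Assumption 3,
$$\hat\nu^2\ge c\min(\kappa_k^2,n\kappa_k^{2+d/r})\ge c\log(T)/T,$$
so $\ell\hat\nu^2\to\infty$. The non-pilot $V_t$ are independent, and (4) and (5) give
$$\operatorname{Var}(V_t)=\hat\nu^2\{\sigma^2+O(\kappa_k^2)\},\qquad\mathbb E|V_t|^3\le C\kappa_k\hat\nu^2.$$
Lyapunov's condition thus holds for sums of $O(\hat\nu^{-2})$ terms. The invariance principle and (6) yield
$$X(\eta+\lfloor\sigma^2v/\hat\nu^2\rfloor)-X(\eta)\ \Rightarrow\ W(v)-|v|/2$$
in the uniform norm on compact sets.

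Steps 3 and 4 also hold conditionally with $D=\hat\nu^{-2}$, which is now non-random, so (8) controls the tails. Hence $\hat\nu^2(\hat\eta-\eta)/\sigma^2\Rightarrow\Pi$. As the pilot samples were arbitrary, this holds unconditionally, and (4) gives **b**.

Part **c** follows from this limit, from (4), and from the bounds $\nu(g_k)^2-4\lambda^2\le\nu_k^2\le\nu(g_k)^2$ and $\hat\nu\le\nu(g_k)+2\gamma\lambda$. ∎

The next two proofs use the following consequences of the concavity of $x\mapsto1-(1-x)^n$. For $0<\beta<1$,
$$\Phi_j((1-\beta)\kappa)\ge(1-\beta)^{2+d/r}\Phi_j(\kappa),\qquad\Phi_j(\kappa)\ge\Phi_0(\kappa)\ge\Phi_1(\kappa)/2.\tag{9}$$

*Proof of Corollary 1.* Run Algorithm 1 with $m\to\infty$ and $m^2\rho_T\le\kappa$, so that $\lambda=o(\kappa)$.

**a.** Lemma 4 gives $\nu_k^{-2}\le CR$, and Theorem 2a applies. For the lower bound, take $f=0$ and a smooth bump $g\in\mathcal H^r(L)$ of height $\kappa$ and width $C\kappa^{1/r}$. Then $\nu(g)^2\le\kappa^2\min(1,Cn\kappa^{d/r})$. Since $R\to\infty$ and $R=o(T)$, Theorem 1a applies.

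**b.** Let $|g_k|$ be largest at $x_0$. Then
$$|g_k(x)|\mathbf 1\{|g_k(x)|\ge2\lambda\}\ge(\kappa-2\lambda-2L|x-x_0|^r)_+.$$
At least a fraction $2^{-d}$ of any small ball about $x_0$ lies in the domain. By (9), $\nu_k^2\ge(1-o(1))\Phi_0(\kappa)$.

Take any sequence of laws in the class. Along subsequences with $\kappa_k\to0$, Theorem 2b gives the upper bound. Along subsequences with $\kappa_k$ bounded away from zero, the error is $O_p(1)$ and $\Phi_0(\kappa)\to0$, so the risk vanishes.

For the lower bound, apply Theorem 1b to $g=(\kappa-2L|x|^r)_+$ and $f=-g/2$. Here $\nu(g)^2=\Phi_0(\kappa)$, and the laws belong to $\mathcal P_A(\kappa)$ once $A\ge A_\alpha$. Let $A\to\infty$ and then $\alpha\to0$. ∎

## C Proof of Theorem 3

Write $h=(\kappa/2L)^{1/r}$.

*Proof of part a.* **Step 1.** Choose $\alpha$ with $\Gamma\le(1+\alpha)^{-4}$ for large $T$, and let $A\ge A_\alpha$. Passing to subsequences, suppose that the minimum defining $\Gamma$ is attained at a fixed $j$.

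Choose $M\asymp h^{-j}$ points of $[h,1-h]^j\times\{0\}^{d-j}$ that are more than $2h$ apart. The cones $\psi_1,\dots,\psi_M$ of height $\kappa$ at these points have disjoint supports. Moreover $\nu(\psi_l)^2=\Phi_j(\kappa)$ and $\log M\sim(j/r)\log(1/\kappa)$.

On the support of $\psi_l$ use the noise $\xi^{\psi_l}$, independently over $l$ and $t$. Elsewhere use $\sigma$ times an independent sign. Take $\delta_{t,i}=0$ and define the means as follows.

- Under $\mathbb P_0$, the mean is $0$ on $(0,2\Delta]$ and $C_f$ afterwards, so $K=1$.
- Under $\mathbb P_l$, it is $-\psi_l/2$ on $(0,\Delta]$, $\psi_l/2$ on $(\Delta,2\Delta]$ and $C_f$ afterwards, so $K=2$.

All these laws belong to $\mathcal P_A(\kappa)$ for large $T$.

**Step 2.** By Proposition 1c, we may replace the data by the design and the variables $\theta_{t,l}H_{t,l}+U_{t,l}$, for $t\le2\Delta$ and $l\le M$. Here $\theta_{t,l}=\pm1/2$ under $\mathbb P_l$, and $\theta_{t,l}=0$ under the other laws. Let $L_l\in[0,\infty]$ be the likelihood ratio of $\mathbb P_l$ to $\mathbb P_0$.

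With $h_t=\theta_{t,l}H_{t,l}$, for large $T$,
$$\frac I2\sum_t\mathbb Eh_t^2\le\frac{(1+\alpha)\Delta\Phi_j(\kappa)}{4\sigma^2}\le\frac{\log M}{(1+\alpha)^2}.$$
Also $|h_t|\le b\kappa$ and $\kappa\log M\to0$. Put $M'=M^{1/(1+\alpha)}$. Lemma 3c gives $\mathbb P_l(L_l\le M')\to1$, and this probability does not depend on $l$.

**Step 3.** Put $\bar L=M^{-1}\sum_lL_l\mathbf 1\{L_l\le M'\}$. Under $\mathbb P_0$ the summands are independent given the design, so the conditional variance of $\bar L$ is at most $M'/M\to0$. Its conditional mean is $M^{-1}\sum_l\mathbb P_l(L_l\le M'\mid\text{design})$, which tends to one in probability. Hence $\bar L\to1$ in $\mathbb P_0$-probability. For every $\hat K$,
$$\mathbb P_0(\hat K\ne1)+M^{-1}\sum_l\mathbb P_l(\hat K=1)\ge\mathbb E_0\min(1,\bar L)\to1.\qquad∎$$

*Proof of part b.* Fix a small $\beta$, with $1/\beta$ an integer, such that $c_\beta\liminf\Gamma>1$, where
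$$c_\beta=(1-3\beta)^2(1-2\beta)(1-\beta)^{2+d/r}.$$
Hold out the times divisible by $1/\beta$, and call the others training times.

**Step 1.** Take a regular grid of spacing $\asymp h$ that comes within $\beta^{1/r}h$ of every point of the domain. For a grid point $z$, let
$$\psi_z(x)=\{(1-\beta)\kappa-2L|x-z|^r\}_+.$$
Let $(x_t^z,y_t^z)$ be the observation on curve $t$ nearest to $z$. Put $\psi_t=\psi_z(x_t^z)$ and
$$a_z=\mathbb E\psi_t,\qquad\nu_z^2=\mathbb E\psi_t^2,\qquad\theta_z(f)=\mathbb E\{\psi_tf(x_t^z)\}/\nu_z^2.$$
We use three facts.

(i) At most $C\kappa^{-j/r}$ grid points have exactly $j$ coordinates in $[h,1-h]$. For each of them, $\nu_z^2\ge\Phi_j((1-\beta)\kappa)$.

(ii) We have $\nu_z^2/\kappa\le a_z\le C\nu_z^2/\kappa$. The first bound holds because $\psi_t\le\kappa$. For the second, convexity of the domain and concavity of $1-(1-x)^n$ give $\mathbb P\{\psi_t\ge(1-\beta)\kappa/2\}\ge2^{-d/r}\mathbb P(\psi_t>0)$.

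(iii) Let $z_k$ be the grid point nearest to a maximiser of $|g_k|$. Since $r\le1$, one of $\pm g_k$ is at least $\psi_{z_k}$ wherever $\psi_{z_k}>0$. Hence $|\theta_{z_k}(g_k)|\ge1$.

**Step 2.** Let $\tilde y_t$ be $y_t^z$ clipped at $\pm\kappa^{-2/3}$. For a set $\mathcal I$ of times, define
$$\hat\theta_z(\mathcal I)=\frac{a_z}{\nu_z^2}\cdot\frac{\sum_{\mathcal I}\psi_t\tilde y_t}{\sum_{\mathcal I}\psi_t},$$
with $0/0=0$. Let $G_0=\lfloor\beta\Delta\rfloor$. For each multiple $s$ of $G_0$, let $\mathcal I_-$ and $\mathcal I_+$ be the training times in $(s+G_0-\Delta,s]$ and $(s+G_0,s+\Delta]$. Whenever both intervals lie in $(0,T]$, select a grid point maximising $|\hat\theta_z(\mathcal I_+)-\hat\theta_z(\mathcal I_-)|$. This selects $O(1)$ points.

We show that, with probability tending to one, every $k$ has a selected point $z$ with $|\theta_z(g_k)|\ge\beta$.

Take $s$ with $s\le\eta_k\le s+G_0$. Then $\mathcal I_\pm$ lie in the two segments adjacent to $\eta_k$, and each eventually has at least $(1-2\beta)\Delta$ elements. On either set $\mathcal I$, with mean function $f$,
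$$\hat\theta_z(\mathcal I)-\theta_z(f)=\frac{|\mathcal I|a_z}{\sum_{\mathcal I}\psi_t}\cdot\frac{\sum_{\mathcal I}Y_t}{|\mathcal I|\nu_z^2},\qquad Y_t=\psi_t(\tilde y_t-f_z),\tag{10}$$
where $f_z=\mathbb E\{\psi_tf(x_t^z)\}/a_z$.

The oscillation of $f$ on the support of $\psi_z$ is at most $\kappa$. Clipping does not increase the distance to $f_z$, and by the third moment bound it causes a bias of at most $C\kappa^{4/3}$. With (ii), this gives
$$|Y_t|\le C\kappa^{1/3},\qquad\mathbb EY_t^2\le\nu_z^2(\sigma^2+\kappa^2),\qquad|\mathbb EY_t|\le C\kappa^{1/3}\nu_z^2.$$

Let $Q_\pm$ be the second factor in (10) for $\mathcal I_\pm$, minus its mean. By Bernstein's inequality, each of $|Q_+-Q_-|$, $|Q_+|$ and $|Q_-|$ exceeds $1-3\beta$ with probability at most
$$2\exp\Big\{-(1-o(1))(1-3\beta)^2(1-2\beta)\frac{\Delta\nu_z^2}{4\sigma^2}\Big\}.$$
By (i) and (9), the sum of these probabilities over the grid is at most
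$$C\sum_{j=0}^d\kappa^{-j/r}\exp\Big\{-(1-o(1))\frac{c_\beta\Delta\Phi_j(\kappa)}{4\sigma^2}\Big\}\to0.$$

By (ii) and Bernstein's inequality, the reciprocal of the first factor in (10) differs from one by more than $\sqrt\kappa$ with probability at most $2\exp(-cT\nu_z^2/\kappa)$. These probabilities also sum to $o(1)$, because $T\nu_z^2\ge c\log(1/\kappa)$. Thus, with probability tending to one,
$$\max_z|\hat\theta_z(\mathcal I_+)-\hat\theta_z(\mathcal I_-)-\theta_z(g_k)|\le1-2\beta.$$
At the single point $z_k$, this error is $o_p(1)$ by Chebyshev's inequality. By (iii), the maximal statistic is then at least $1-\beta$ with probability tending to one. The selected point therefore has $|\theta_z(g_k)|\ge\beta$.

**Step 3.** Condition on training data for which Step 2 succeeds. For each held-out $t$, form the vector with coordinates $\psi_z(x_t^z)y_t^z/\nu_z^2$, where $z$ runs over the selected points. These vectors are independent and of bounded dimension, and their coordinates have variance at most $C/\Phi_0(\kappa)$. Their means $\theta_z(f_t)$ are constant within segments. They jump by at least $\beta$ in maximum norm at every change-point.

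Since $T\Phi_0(\kappa)\to\infty$, we can choose a block length $\ell'=o(T)$ with $(\ell')^2\Phi_0(\kappa)/T\to\infty$. By Chebyshev's inequality and a union bound over the $T/\ell'$ blocks, all block averages are within $\beta/5$ of their means with probability tending to one.

Flag a block when the averages of its two neighbours differ by more than $\beta/2$. As in Step 1 of Appendix B, there is exactly one run of flags for each change-point, and it lies within $2\ell'$ of that change-point. ∎

## D Deviation bounds

**Lemma 1.** Let Assumption 1c hold, let $q\ge2$, and let $\mu$ be a probability measure. Let $X_t=F_t(\xi_t,\delta_t)\in L_q(\mu)$, where
$$\|F_t(\xi,\delta)-F_t(\xi',\delta')\|_{L_q(\mu)}\le\|\xi-\xi'\|_\infty+n^{-1}\sum_i|\delta_i-\delta_i'|.$$
Then, for any times $t_1<\dots<t_J$,
$$\mathbb E\max_{j\le j'}\Big\|\sum_{i=j}^{j'}(X_{t_i}-\mathbb EX_{t_i})\Big\|_{L_q(\mu)}^2\le CqJ.$$

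*Proof.* We use the projection method of Wu (2005). Let $\mathcal F_t$ be generated by $\epsilon_s$, $s\le t$. Write $X_t-\mathbb EX_t=\sum_{l\ge0}D_{t,l}$, where
$$D_{t,l}=\mathbb E(X_t\mid\mathcal F_{t-l})-\mathbb E(X_t\mid\mathcal F_{t-l-1}).$$
Replacing $\epsilon_{t-l}$ by an independent copy and using Jensen's inequality gives $\mathbb E\|D_{t,l}\|^2\le\vartheta_l^2$.

For fixed $l$, the $D_{t_i,l}$ are martingale differences. In $L_q$, martingale differences satisfy $\mathbb E\|\sum D_i\|^2\le(q-1)\sum\mathbb E\|D_i\|^2$ (Pinelis, 1994). Apply Doob's inequality and sum over $l$ by Minkowski's inequality, using $\sum_{l\ge0}\vartheta_l\le5A$. ∎

**Lemma 2.** Under Assumptions 1 and 3, $\|\hat f_j-\bar f_j\|_\infty=O_p(\varrho)$ for each block, where $\bar f_j$ is the average of $f_t$ over its pilot times.

*Proof.* Let $h$ be the side of the cubes, let $J\asymp T/m$ be the number of pilot curves in the block, and put $N=nJh^d$. The definitions give
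$$\varrho\to0,\qquad h^r\le\varrho,\qquad h^{-d}\le CT^{d/(2r)},\qquad\frac{\log T}N+\frac{\log T}J\le C\varrho^2.$$

For a cube $Q$, let $\phi_Q$ be the vector of monomials rescaled to $Q$, set to zero outside $Q$. Let $P_Q$ be a Taylor polynomial of $\bar f_j\in\mathcal H^r(L)$ at a point of $Q$, so that $|P_Q-\bar f_j|\le C\varrho$ on $Q$.

By Bernstein's inequality and $u\ge c_u$, with probability tending to one all the matrices $N^{-1}\sum_{t,i}\phi_Q\phi_Q^\top(x_{t,i})$ have eigenvalues at least $c$. Writing $[\cdot]$ for clipping, it remains to show that
$$\max_Q|B_Q|=O_p(\varrho),\qquad B_Q=N^{-1}\sum_{t,i}\phi_Q(x_{t,i})\{[y_{t,i}]-P_Q(x_{t,i})\}.$$

Given the noise, the summands are independent and bounded by $C/\varrho$. Their variances sum to at most $CN\Theta$, where
$$\Theta=(nJ)^{-1}\sum_{t,i}(1+\|\xi_t\|_\infty^2+\delta_{t,i}^2)=O_p(1).$$
By Bernstein's inequality and a union bound, all the $B_Q$ are within $O_p\{\sqrt{\log(T)/N}+\log(T)/(\varrho N)\}=O_p(\varrho)$ of their conditional means.

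These means form the vector $J^{-1}\sum_tX_t$, where $X_t$ has components
$$h^{-d}\int_Q\phi_Q\Big\{n^{-1}\sum_i[f_t+\xi_t+\delta_{t,i}]-P_Q\Big\}u\,dx.$$
Its expectation is $O(\varrho)$ in every coordinate, because the clipping bias is at most $C\varrho$.

Let $M$ be the number of coordinates, $\mu$ the uniform measure on them, and $q=2+\log M\le C\log T$. The maximum norm is at most $e$ times the $L_q(\mu)$ norm. Clipping is a contraction, so Lemma 1 applies to a constant multiple of $X_t$. The centred part is therefore $O_p\{\sqrt{\log(T)/J}\}=O_p(\varrho)$. ∎

## E Additional Technical Results

**Lemma 3.** Let $U_t$ be i.i.d. with density $p$. Let $h_t$ be a triangular array of independent variables, independent of the $U_t$, with $|h_t|\le\bar h$ for a deterministic $\bar h\to0$. Put $\Lambda=\sum_t\log\{p(U_t+h_t)/p(U_t)\}$.

**a.** For every real $h$, $\mathsf H^2(h):=\int\{\sqrt{p(z+h)}-\sqrt{p(z)}\}^2dz\le Ih^2/4$.

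**b.** If $I\sum\mathbb Eh_t^2\to v\in(0,\infty)$, then $\Lambda\Rightarrow\mathcal N(-v/2,v)$.

**c.** If $I\sum\mathbb Eh_t^2\le2a_T$, where $a_T\to\infty$ and $a_T\bar h\to0$, then $\mathbb P\{-\Lambda\le(1+\alpha)a_T\}\to1$.

*Proof.* **a.** The function $\sqrt p$ has an $L_2$ derivative of squared norm $I/4$, which gives the bound.

For the other parts, put $R_t=\{p(U_t+h_t)/p(U_t)\}^{1/2}-1$. Then $\Lambda=2\sum\log(1+R_t)$, and
$$-2\mathbb E(R_t\mid h_t)=\mathsf H^2(h_t),\qquad\mathbb E(R_t^2\mid h_t)\le\mathsf H^2(h_t).$$

**b.** This is Le Cam's expansion (see van der Vaart, 1998, Theorem 7.2). The variance of $I\sum h_t^2$ is $O(\bar h^2)$, so we may condition on the $h_t$ and assume $I\sum h_t^2\to v$.

By $L_2$ differentiability, $R_t-h_tp'(U_t)/\{2p(U_t)\}$ has second moment $o(h_t^2)$, and $\mathsf H^2(h_t)=(1+o(1))Ih_t^2/4$, uniformly in $t$. Lindeberg's theorem gives $2\sum R_t\Rightarrow\mathcal N(-v/4,v)$. The weighted law of large numbers and the Lindeberg condition give $\sum R_t^2\to v/4$ and $\max|R_t|\to0$ in probability. Expanding the logarithm proves the claim.

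**c.** We first show that, for each fixed $\theta\in(0,1)$,
$$\int p(z)\mathbf 1\{p(z+h)\le\theta p(z)\}\,dz\le C_\theta|h|^3.\tag{11}$$
Since $a\ge3$, the density $p_0$ of $s_0Z_0$ equals $\varphi^3$ for a compactly supported Lipschitz function $\varphi$. Using $(1-x^3)_+\le3(1-x)_+$ for $x\ge0$,
$$\int p_0\{1-p_0(\cdot+h)/p_0\}_+^3\le27\int|\varphi-\varphi(\cdot+h)|^3\le C|h|^3.$$
The left side is an $f$-divergence for the convex function $(1-x)_+^3$, so convolution does not increase it. The same bound thus holds for $p$, and Markov's inequality gives (11).

Fix $\beta\in(0,1/2)$, and let $\bar R_t$ be $R_t$ clipped to $[-\beta,\beta]$. By (11), $\mathbb P(R_t<-\beta)\le C\mathbb E|h_t|^3$. By (11) with $-h_t$, after a change of variable,
$$\mathbb E(R_t-\beta)_+\le\mathbb E\big[(1+R_t)^2\mathbf 1\{R_t>\beta\}\big]\le C\mathbb E|h_t|^3.$$

Now $\sum\mathbb E|h_t|^3\le Ca_T\bar h\to0$. With probability tending to one, every $R_t$ is therefore at least $\bar R_t$, and Taylor's theorem gives
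$$-\Lambda\le-2\sum\log(1+\bar R_t)\le\sum\{-2\bar R_t+(1-\beta)^{-2}\bar R_t^2\}.$$
We have $\bar R_t\ge R_t-(R_t-\beta)_+$ and $\sum\mathbb E\mathsf H^2(h_t)\le a_T/2$. So the last sum has mean at most $\{1+(1-\beta)^{-2}\}a_T/2+o(1)$ and variance at most $Ca_T$. Choose $\beta$ small and apply Chebyshev's inequality. ∎

**Lemma 4.** Under Assumption 1a, if $g\in\mathcal H^r(2L)$ and $\|g\|_\infty=\kappa\le2C_f$, then
$$\nu(g\mathbf 1\{|g|\ge\kappa/2\})^2\ge c\kappa^2\min(1,n\kappa^{d/r}).$$

*Proof.* Let $|g(x_0)|=\kappa$, and let $P$ be the Taylor polynomial of $g$ at $x_0$. Take a cube $Q\subseteq[0,1]^d$ containing $x_0$, of side $h=c_1\kappa^{1/r}$. For small $c_1$ we have $|g-P|\le\kappa/4$ on $Q$, and so $|P|\le2\kappa$ there.

Equivalence of norms on polynomials of fixed degree gives $|\nabla P|\le C\kappa/h$ on $Q$. Hence $|g|\ge\kappa/2$ on the part of $Q$ within $c_2h$ of $x_0$, for a small constant $c_2$. This set has design probability at least $c\kappa^{d/r}$. A curve samples it with probability at least $c\min(1,n\kappa^{d/r})$. ∎
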